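# Exact Convergence Detection for Adaptive One-Bit Quantization with Unknown Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In adaptive quantization (AQ), a position parameter is estimated by averaging one-bit quantizer thresholds after an initial transient is discarded. We ask whether the fusion center can remove the transient exactly, without knowing the parameter or the noise. When the thresholds are confined to a known range, it can. We construct a randomized stopping rule, using only the received bits, after which the thresholds are exactly stationary for every i.i.d. noise. For a bounded symmetric noise density that is continuous and positive at zero, the rule uses O(Δ^{-3/2}) sensors on average as the stepsize Δ tends to zero. We prove that every rule that is exact for all such densities needs this order. Rules for general unknown Markov chains need exponentially many sensors here, whereas O(Δ^{-1} log(1/Δ)) suffice if the law of the observations is known.**

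***Index Terms*—Wireless sensor network, adaptive quantization, non-parametric estimation, stationarity detection, exact sampling.**

## I. Introduction

In the AQ scheme of Li and Fang [2], each sensor reports whether its observation exceeds the current threshold, which then moves up or down by a stepsize Δ. Wang, Li and Fang [1] estimate the center of an unknown symmetric distribution by averaging these thresholds. They first discard the thresholds preceding a *convergence index*, which they estimate by counting zero-crossings of a windowed sum of the bits. Their unbiasedness statement is asymptotic in the number of thresholds averaged.

This raises a question. Can the convergence index be chosen from the bits so that the remaining thresholds are exactly stationary, whatever the noise? If so, how many sensors must be discarded?

The AQ recursion is also the up-and-down method of Dixon and Mood [3]. Its stationary law was studied in [4], and a small-stepsize normal limit was obtained in [5]. The closest results to our question concern general unknown Markov chains. Asmussen, Glynn and Thorisson [6] showed that stationarity can be detected exactly in finite irreducible chains. Lovász and Winkler [7] gave a rule whose mean duration is polynomial in the maximal hitting time. Propp and Wilson [8] reduced this to a constant multiple of the cover time, which is the mean time to visit every state.

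A rule valid for all irreducible chains must visit every state, since an unseen state could carry almost all the stationary mass. For AQ with Gaussian noise, this takes exponentially long in 1/Δ. With bounded noise, some thresholds may never be visited.

In this paper, we avoid the cover time by using the monotonicity of the noise distribution function. We give an exact rule for every i.i.d. noise when the threshold range is known. For bounded symmetric densities that are continuous and positive at zero, we show that the optimal mean duration has order Δ^{-3/2}. The construction uses coupling from the past [9], the coupling of reflected walks due to Loynes [10], and Bernoulli factories [11], [12]. Factories have been combined with exact sampling before, e.g., in [6], [13]. The new step is to let the observed path bound the motion of the chain at thresholds that it has never visited.

Section II states the problem, and Section III presents the rule. Section IV gives the lower bound and comparisons, and Section V concludes. The main proofs are in the Appendix.

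## II. Problem Formulation

Sensor n observes $x_n=\theta+w_n$, where the $w_n$ are i.i.d. Starting from $\tau_1=0$, AQ generates

$$b_n=\operatorname{sgn}(x_n-\tau_n),\qquad \tau_{n+1}=\tau_n+\Delta b_n, \tag{1}$$

with sgn(0) = 1. Sensors can be polled for as long as needed.

We assume a known range $[-U,U]$, with $|\theta|<U$ and $U/\Delta$ an integer. A sensor with threshold $-U$ sends 1, and one with threshold $U$ sends $-1$. This leaves AQ unchanged if $|x_n|<U$ almost surely. Proposition 3 shows that the range cannot be dispensed with.

Put $K=2U/\Delta$, and call the threshold $t_k=-U+k\Delta$ *level k*. The level $X_n$ after n bits is a Markov chain. It moves up from k with probability $p_k$ and down with probability $q_k=1-p_k$. Since $p_k=P(x_n\ge t_k)$ for $0<k<K$,

$$1=p_0\ge p_1\ge\cdots\ge p_K=0. \tag{2}$$

Every chain satisfying (2) has one recurrent class and a unique stationary law π. Define

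$$m_k=\pi_kp_k=\pi_{k+1}q_{k+1},\qquad W=1/\max_k m_k. \tag{3}$$

The number W measures the width of π in levels. As $\sum_{k<K}m_k=1/2$, we have $2\le W\le 2K$.

A *rule* is a stopping time M that depends on the bits and on independent random numbers at the fusion center. It is *exact* for a chain if M is almost surely finite and $X_M$ has law π. The thresholds in the estimator of [1],

$$\hat\theta=\frac1L\sum_{n=M+1}^{M+L}\tau_n, \tag{4}$$

are then stationary.

In particular, suppose that the noise has a symmetric probability density function (PDF), that $|x_n|<U$ almost surely, and that θ is a multiple of Δ. Reflection about θ preserves the recursion and hence π. An exact rule therefore gives $E\hat\theta=\theta$ for *every* $L\ge1$.

The problem is to find a rule that is exact for all θ and all noise laws and has small $EM$.

## III. Proposed Convergence Rule

Throughout, C denotes an absolute constant whose value may change. We may assume that K exceeds any fixed constant, since unreachable levels with $p_k=0$ can be appended.

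### A. Reflected Thresholds

*Edge a* joins levels a and a+1. We call it recurrent if $m_a>0$. By (2), any edge that has been crossed in both directions is recurrent.

Fix a recurrent edge. It separates $S^-=\{0,\dots,a\}$ from $S^+=\{a+1,\dots,K\}$. Let $\pi^\pm$ be π conditioned on $S^\pm$. We describe all constructions for $S^+$; the map $k\mapsto K-k$ gives those for $S^-$.

The *reflected chain with activity λ* moves from $y\in S^+$ to $\max(y+s,a+1)$, where $s=1,-1,0$ with probabilities $\lambda p_y,\lambda q_y,1-\lambda$. A step with $y=a+1$ and $s=-1$ is a *reflection*. This chain is reversible with respect to $\pi^+$.

For $\lambda=1$, it is the AQ path watched only on $S^+$, and its reflections are the downward crossings of edge a. The fusion center obtains smaller λ by inserting idle steps.

### B. Coins from the Bit Stream

For a recurrent level $z>a$, a coin with head probability $p_z$ is obtained by a *round trip*. Starting when AQ is at a, wait until it reaches z, read the next bit, and wait until it is back at a. Successive round trips give independent tosses.

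We use the following result of Huber [12, Theorem 1]. If $\epsilon>0$ is known and $2r\le1-\epsilon$, a $2r$-coin can be simulated from an unknown r-coin with at most $19/\epsilon$ tosses on average. It yields a quantitative form of the division of coins in [11].

*Lemma 1:* Let $0<\eta\le1/2$ be known. Given coins with unknown head probabilities $\alpha>0$ and $\beta\le(1-\eta)\alpha$, a $(\beta/\alpha)$-coin can be simulated with at most $152/(\eta\alpha)$ tosses on average.

*Proof:* Toss a randomly chosen one of the two coins, repeating until a head appears. The head comes from the β-coin with probability $r=\beta/(\alpha+\beta)$, after at most $2/\alpha$ tosses on average. Since $2r\le1-\eta/2$, Huber's result gives a $2r$-coin.

Draw $j\ge1$ with probability $2^{-j}$, and report a head if j tosses of the $2r$-coin are all heads. The probability is $\sum_{j\ge1}r^j=\beta/\alpha$. Wald's identity gives the cost. ■

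### C. Sampling One Side

For an integer $H\ge2$, put $\eta=1/H$. The procedure Sample$^+(H)$ is as follows.

**Step 1.** Wait until AQ is at a. From the following bits, record $2H$ steps $Y_0=a+1,Y_1,\dots,Y_{2H}$ of the reflected chain with activity 1/3, together with their values $s_0,\dots,s_{2H-1}$. Independently *flag* each step with probability η.

**Step 2.** If the last H steps contain at least $3K$ reflections and at most K flags, return $Y_{2H}$.

**Step 3.** Otherwise, obtain $Z_0$ from a new call to Sample$^+(2H)$. Replay the record from $Z_0$, as defined next, and return $Z_{2H}$.

In step i of the replay, write $y=Y_i$ and $z=Z_i$, and set $Z_{i+1}=\max(z+s_i',a+1)$. If $z=y$, take $s_i'=s_i$. If $z>y$, there are three cases.

(i) If the step is flagged or $s_i=1$, take $s_i'=1$ with probability $p_z/(3u)$, where $u=\eta+(1-\eta)p_y/3$. Otherwise take $s_i'=0$.

(ii) If the step is unflagged and $s_i=-1$, take $s_i'=-1$.

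(iii) If the step is unflagged and $s_i=0$, take $s_i'=-1$ with probability $[q_z-(1-\eta)q_y]/[2(1-\eta)]$. Otherwise take $s_i'=0$.

The Appendix shows that $z<y$ never occurs.

The unknown probabilities are realized by round trips to y and z. In case (i), (2) gives $u\ge(1+2\eta)p_y/3\ge(1+2\eta)p_z/3$. Hence $p_z/3\le(1-\eta)u$, and Lemma 1 applies with $\alpha=u\ge\eta$. The flags serve to create this margin.

In case (iii), first toss a $q_z$-coin. On a head, apply Lemma 1 with $\alpha=q_z$ and $\beta=(1-\eta)q_y$. A head followed by a tail has probability $q_z-(1-\eta)q_y$, and the remaining factor is known and at most one. Thus a replay step needs at most $CH^2$ round trips on average, and none if $z=y$.

### D. Choice of the Convergence Index

Put $\ell=\log K$ and $\Lambda(n)=K+\ell\sqrt n$. The complete rule has three stages.

**Stage 1.** Read bits until the first time T at which some edge a has been crossed at least $40\Lambda(T)$ times in each direction. Fix this edge. Let $T^\pm$ be the number of these T steps taken from $S^\pm$.

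**Stage 2.** Choose a sign σ by a fair coin, and obtain a level from Sample$^\sigma(T^\sigma)$. Wait until AQ is at that level. Then read I more bits, with I uniform on $\{0,\dots,T-1\}$. If AQ is now in $S^{-\sigma}$, set $\sigma^*=-\sigma$. Otherwise repeat this stage.

**Stage 3.** Obtain a level from Sample$^{\sigma^*}(T^{\sigma^*})$. Let M be the first time from then on at which AQ is at that level.

*Proposition 1:* For every chain satisfying (2) and every initial level, this rule is exact, and

$$EM\le C\,W\,(K+W\log^2K). \tag{5}$$

*Proof:* See Appendix A–C. ■

*Remark:* The rule knows only K, and it needs neither symmetry nor a PDF. Step 3 of the sampler is expensive but is rarely reached. It is what makes the rule exact.

## IV. Optimality and Comparisons

Call a noise PDF f *regular* if it is symmetric, bounded, and continuous and positive at zero. Let $f_{\max}=\sup f$.

*Proposition 2:* Fix U, $|\theta|<U$ and a regular f. Let $\Delta\to0$ with $U/\Delta$ an integer.

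(a) The rule of Section III satisfies

$$\limsup\ \Delta^{3/2}EM\le \frac{CU}{\sqrt{f(0)}}. \tag{6}$$

(b) For each Δ, take any rule that is exact for all parameters in $(-U,U)$ and all regular PDFs. At the given θ and f,

$$\liminf\ \Delta^{3/2}EM\ge\frac{U-|\theta|}{3\sqrt{f_{\max}}}. \tag{7}$$

(c) A rule that knows both θ and f can be exact with $EM=O(\Delta^{-1}\log(1/\Delta))$.

(d) The mean time to visit every level is at least $e^{c/\Delta}$ for some $c>0$ and all small Δ.

*Proof:* See Appendix D. ■

The lower bound holds at every regular noise law. For unimodal f and $|\theta|\le U/2$, (6) and (7) agree up to an absolute factor.

As an illustration, take the examples of [1], where $\theta=3$, and let $U=6$. The constant in (7) is about 1.58 for standard Gaussian noise, and it is 2 for uniform noise on $[-2,2]$. In the second case the cover time is infinite for small Δ.

Finally, we explain the role of the range.

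*Proposition 3:* Consider AQ on all of $\Delta\mathbb Z$, with no range limit.

(a) No rule is exact for all real θ and all regular PDFs.

(b) If the noise has a symmetric PDF with unbounded support, every exact rule has $EM=\infty$, even if it knows θ and the PDF.

*Proof:* See Appendix E. ■

## V. Conclusion

Within a known threshold range, the AQ transient can be removed exactly, from the bits alone, for every i.i.d. noise. For regular noise, the optimal number of discarded sensors has order $\Delta^{-3/2}$.

The leading constant remains open. Our constants were chosen for short proofs and are too large for the networks of 50 to 200 sensors simulated in [1]. Also, the lower bound concerns exact stationarity and does not exclude a cheaper rule that achieves only unbiasedness.

## Appendix

### A. Passage Times and Crossings

Fix a recurrent edge a. For $k\ge a$, let $h_k$ be the mean passage time from $k+1$ to k. Conditioning on the first step gives

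$$q_kh_{k-1}=1+p_kh_k,\qquad a<k\le K, \tag{8}$$

where the last term is absent for $k=K$. Here $q_k\ge q_{a+1}>0$. Backward induction, using (2) and (3), gives

$$h_a\ge h_{a+1}\ge\cdots\ge h_{K-1}=1,\qquad m_kh_k=\sum_{j>k}\pi_j. \tag{9}$$

Write $h^+=h_a$, and let $h^-$ be the mean passage time from a to $a+1$. Then

$$g:=h^++h^-=1/m_a,\qquad h^\pm=g\,\pi(S^\pm).$$

*Lemma 2:* The following hold from every initial level.

(a) The mean time to reach a, or to reach $a+1$, is at most $Kg$. The mean length $R_z$ of a round trip to a recurrent level $z>a$ increases with z, and $\sum_z\pi_z^+R_z\le Kg$.

(b) Let $B_n$ count the reflections in n steps of the reflected chain. Then $EB_n\le K+\lambda n/h^+$, and for $x>0$,

$$P\Big(\max_{i\le n}|B_i-\lambda i/h^+|>K+x\Big)\le2e^{-x^2/(2n)}. \tag{10}$$

(c) For an integer $r\ge1$, the probability that AQ crosses edge a at least $rK$ times in each direction within n steps is at most $(2nm_a)^r$.

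(d) If I is independent and uniform on $\{0,\dots,n-1\}$, then

$$|P(X_I\in S^+)-\pi(S^+)|\le Kg/(4n).$$

*Proof:* (a) The first claim follows from (9) and its mirror image. The mean commute time across a recurrent edge k is $1/m_k$, so $R_z=\sum_{k=a}^{z-1}1/m_k$. By (9), its $\pi^+$-mean is at most $\sum_{k\ge a}h_k/\pi(S^+)\le Kg$.

(b) Put $V(y)=\sum_{k=a+1}^{y-1}h_k/h^+\in[0,K]$. At level y, the increment of $B_n-V(Y_n)$ is $-h_y/h^+$ if $s=1$, $h_{y-1}/h^+$ if $s=-1$, and zero otherwise. It lies in $[-1,1]$ and has conditional mean $\lambda/h^+$ by (8). This gives the bound on $EB_n$, and the maximal Azuma–Hoeffding inequality gives (10).

(c) By symmetry, assume $\pi(S^+)\ge1/2$. Drive the reflected chain Y with activity one and a stationary copy by the same uniform variables. By (2), their distance never increases. While it is positive, it decreases by one at each reflection of Y.

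The initial distance is at most $K-1$, so the Kth reflection of Y is also a reflection of the copy. The copy reflects at a given step with probability $m_a/\pi(S^+)\le2m_a$. Hence K reflections of Y within n steps have probability at most $2nm_a$, from any start. The strong Markov property gives the rth power.

(d) Define ψ by $\psi(k+1)-\psi(k)=\pi(S^-)h_k$ for $k\ge a$. For $k\le a$, let this increment be $\pi(S^+)$ times the mean passage time from k to $k+1$. The definitions agree at a, and every increment lies in $[0,g/4]$.

By (8) and its mirror image, the drift of ψ at k is $\pi(S^+)-\mathbf 1\{k\in S^+\}$. Sum the expected drifts over n steps and divide by n. ■

### B. Analysis of the Sampler

Call H *sufficient* if $H/(3h^+)\ge4\Lambda(H)$. Doubling preserves this property, and every $H\ge576K^2g^2$ has it. Put

$$\varepsilon_0=2e^{-\ell^2/2}+1/K!.$$

This is $O(K^{-r})$ for every r. We take K large enough that $\varepsilon_0\le K^{-9}\le 1/16$.

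*Lemma 3:* Given everything preceding the call, Sample$^+(H)$ halts almost surely and returns a level with law $\pi^+$. Its mean number of bits $c^+(H)$ satisfies

$$c^+(H)\le CK^7H^3g^7. \tag{11}$$

If H is sufficient, then

$$c^+(H)\le Cg\,(K+H/h^++\varepsilon_0KH^3). \tag{12}$$

*Proof:* Let $\varepsilon(H)$ be the largest probability, over starting levels, that H steps contain fewer than $3K$ reflections or more than K flags. The second event has probability at most $\binom HK H^{-K}\le1/K!$. By (10) with $x=\ell\sqrt H$, we have $\varepsilon(H)\le\varepsilon_0$ for sufficient H. The recursion therefore has finite depth almost surely.

*The replay.* Imagine that the replay is performed whether or not Step 2 succeeds, from a level $Z_0$ independent of the record. Its ith step uses only the ith recorded step and fresh randomness. We may therefore regard Y and Z as generated together in time order.

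Given their past, if $z>y$, then

$$P(s_i'=1)=u\cdot\frac{p_z}{3u}=\frac{p_z}3,$$

$$P(s_i'=-1)=\frac{(1-\eta)q_y}3+\frac{q_z-(1-\eta)q_y}3=\frac{q_z}3.$$

These probabilities also hold when $z=y$. Thus Z is a reflected chain with activity 1/3.

Initially $Z_0\ge Y_0$. Inspection of (i)–(iii) shows that a positive gap $Z_i-Y_i$ changes by at least $-1$ and by at most

$$2\cdot\mathbf 1\{\text{flag}\}-\mathbf 1\{\text{reflection of }Y\}.$$

A zero gap stays zero, so the gap is never negative. At time H it is less than K. If the test of Step 2 succeeds, the gap cannot remain positive, since it would end below $K+2K-3K=0$. Hence success implies $Z_{2H}=Y_{2H}$ for every $Z_0$.

*Exactness.* The path Y stays in the recurrent class. The replay makes only transitions of positive probability, so it preserves this class too. By induction from the deepest call, every requested round trip ends, and the procedure halts.

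Let $\nu_H$ be the output law. The imagined replay maps $\pi^+$ to $\pi^+$ and $\nu_{2H}$ to $\nu_H$. Its result depends on $Z_0$ only on failure, an event independent of $Z_0$. Therefore

$$\|\nu_H-\pi^+\|_{\rm TV}\le\varepsilon(H)\|\nu_{2H}-\pi^+\|_{\rm TV}.$$

Iteration gives $\nu_H=\pi^+$.

*Cost.* Recording uses at most $B_{2H}+1$ round trips to $a+1$, each of mean length g. Whether a trip is begun is decided before it starts. By Wald's identity and Lemma 2, recording and the waits for level a cost at most $Cg(K+H/h^+)$.

For the replay, we now know that $Z_0$ has law $\pi^+$. We claim that, for $0\le i<2H$,

$$P(\text{failure},\ Z_i=z>Y_i)\le\varepsilon(H)\,\pi_z^+. \tag{13}$$

If $i\le H$, failure has conditional probability at most $\varepsilon(H)$ given the joint past, and (13) follows from the stationarity of Z.

If $i>H$, the event $Z_i>Y_i$ forces Z to have avoided $a+1$ throughout $[0,i]$. By reversibility, the probability of doing so and ending at z is $\pi_z^+$ times the probability of avoiding $a+1$ for i steps from z. The latter is at most $\varepsilon(H)$, since such a path has no reflections. This proves (13).

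A replay step with $Z_i=z>Y_i$ costs at most $CH^2R_z$ on average, whatever the record. By (13) and Lemma 2(a), the replay contributes at most $C\varepsilon(H)H^3Kg$. With $H_j=2^jH$, summing over the recursion gives

$$c^+(H)\le Cg\sum_{j\ge0}\Big[\prod_{i<j}\varepsilon(H_i)\Big]\Big(K+\frac{H_j}{h^+}+\varepsilon(H_j)KH_j^3\Big).$$

For sufficient H, this gives (12), since $8\varepsilon_0\le1/2$. In general, the first sufficient $H_j$ is at most $H+CK^2g^2$. Summing geometric series on either side of that index gives $CKg(H+K^2g^2)^3$, and hence (11). ■

### C. Proof of Proposition 1

*Duration of Stage 1.* Consider an edge with $g=W$. Among n AQ steps, let $n^\pm$ be taken from its two sides. At least one side has $n^\pm/h^\pm\ge n/W$, and the two crossing counts differ by at most one.

Apply (10) to both sides with $\lambda=1$ and $x=n/(2W)$. Except with probability $4e^{-n/(8W^2)}$, both counts are at least $n/(2W)-K-1$. This exceeds $40\Lambda(n)$ once $n\ge n_0:=CW(K+W\ell^2)$. Thus

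$$P(T>n)\le4e^{-n/(8W^2)}\quad(n\ge n_0),\qquad ET\le CW(K+W\ell^2). \tag{14}$$

*Exactness.* Condition on Stage 1. Let $\gamma^\pm$ be the probability that a round of Stage 2 changes side when $\sigma=\pm$. By Lemma 3 and the stationarity of π,

$$\pi(S^+)\gamma^+=\pi(S^-)\gamma^-.$$

The event $I=1$ shows that $\gamma^\pm\ge1/(Tg)$. Stage 2 therefore ends, after $2/(\gamma^++\gamma^-)$ rounds on average, and

$$P(\sigma^*=+)=\frac{\gamma^-}{\gamma^++\gamma^-}=\pi(S^+).$$

By Lemma 3, the level chosen in Stage 3 has law π. It is recurrent, so AQ reaches it. The rule is exact.

*Remaining cost.* By Lemma 2(a), the conditional mean Q of $M-T$ given Stage 1 satisfies

$$Q\le\Big(1+\frac2{\gamma^++\gamma^-}\Big)\big(c^+(T^+)+c^-(T^-)+2Kg+T\big). \tag{15}$$

Call Stage 1 *typical* if $T\le K^3$ and the crossing counts $B^\pm$ out of $S^\pm$ satisfy $|B^\pm-T^\pm/h^\pm|\le\Lambda(T)$. Use (14), $W\le2K$, and a union bound in (10) over recurrent edges and times. For large K,

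$$P(\text{not typical})\le4e^{-K/32}+4K^4e^{-\ell^2/2}. \tag{16}$$

The definition of T gives $40\Lambda(T)\le B^\pm\le40\Lambda(T)+2$. In the typical case, therefore,

$$39\Lambda(T)\le T^\pm/h^\pm\le42\Lambda(T),\qquad T\ge39g\Lambda(T).$$

So $T^\pm$ is sufficient for its side, and (12) gives $c^\pm(T^\pm)\le CT$. Lemma 2(d) gives $\gamma^++\gamma^-\ge1-Kg/(2T)\ge1/2$. Hence $Q\le CT$ in the typical case.

In every case, (11) and (15) give $Q\le CK^7T^4g^8$. The selected edge may have a very large g, but Lemma 2(c) with $r=32$ gives

$$P(T=n,\ a\text{ is selected})\le\min\{P(T\ge n),(2nm_a)^{32}\}\le P(T\ge n)^{1/2}(2nm_a)^{16}.$$

Consequently,

$$E[T^8g^{16}]\le2^{16}K\sum_n n^{24}P(T\ge n)^{1/2}.$$

By (14), this is bounded by a fixed power of K, and so is $EQ^2$. The Cauchy–Schwarz inequality and (16) now give $E[Q;\ \text{not typical}]\le C$. Thus $EM\le C\,ET$, which proves (5). ■

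### D. Proof of Proposition 2

By reflection, assume $\theta\ge0$. Let a be the edge with $t_a\le\theta<t_{a+1}$.

*Part (a).* For $k>a$, we have $q_k>p_k$. Then (8) and (9) give

$$h_{k-1}\le\frac1{q_k-p_k},\qquad h_{k-1}\le2+h_k\quad(k<K). \tag{17}$$

With $j=\lceil(4f(0)\Delta)^{-1/2}\rceil$, it follows that

$$h^+\le2j+\frac{1+o(1)}{2f(0)j\Delta}=\frac{2+o(1)}{\sqrt{f(0)\Delta}}.$$

The same holds for $h^-$. Substituting $W\le h^++h^-$ into (5) proves (6).

*Part (c).* Draw Z from π, and wait for AQ to reach a and then Z. By (9) and the commute-time formula, each wait has mean at most $\sum_{k\ge a}h_k$ plus its mirror image. Regularity and (17) give $h_{a+j}=O(1/(j\Delta))$ uniformly in $j\ge1$. The sum is $O(\Delta^{-1}\log(1/\Delta))$.

*Part (d).* Fix a small $\delta>0$. At thresholds above $\theta+\delta/2$, we have $m_k=m_{k-1}p_k/q_k\le\rho\,m_{k-1}$, with $\rho<1$ independent of Δ. Since $\pi_k=m_{k-1}+m_k$,

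$$\pi\{k:t_k>\theta+\delta\}\le e^{-c/\Delta} \tag{18}$$

for some $c>0$ and small Δ. By stationarity, the probability of reaching K within n steps from a is at most $n\pi_K/\pi_a\le ng\pi_K$. The path passes a before K, and $g=O(\Delta^{-1/2})$. This proves (d), after reducing c.

*Part (b).* We use a change of measure, as in lower bounds for sequential tests. We may assume $EM<\infty$. Fix $\theta'\in(\theta,U)$ and $0<\delta<(\theta'-\theta)/2$. Put $\mu=\sqrt{\Delta f_{\max}}$, and choose $s<\theta$ with $P(x_n<s)=(1-\mu)/2$. Regularity gives $s\to\theta$.

Construct a second observation law from three pieces:

- the original density on $(-\infty,s)$;
- the mirror image of that piece about θ′;
- mass μ spread uniformly on $[\theta'-\delta,\theta'+\delta]$.

This law has parameter θ′ and regular noise, so the rule is exact for it. Denote its quantities by primes.

For small Δ, the construction only moves mass to the right. Thus $p_k'=p_k$ when $t_k\le s$ or $k\in\{0,K\}$, and $p_k\le p_k'\le(1+\mu)/2$ at all other levels.

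Moreover, $p_k'\ge(1+\mu)/2$ whenever $t_k\le\theta'-\delta$, and at these levels $m_{k-1}'\le e^{-2\mu}m_k'$. Put $D=(\theta'-\theta-2\delta)/\Delta$ and $A=\{\tau_{M+1}\le\theta+\delta\}$. Exactness and (18) give

$$P(A)\to1,\qquad P'(A)\le Ke^{-2\mu(D-1)}.$$

Let kl denote Bernoulli relative entropy. The chain rule for the stopped bit sequence and the data-processing inequality give

$$E\sum_{n<M}\mathrm{kl}(p_{X_n},p'_{X_n})\ge P(A)\log\frac1{P'(A)}-\log2\ge(2-o(1))\mu D. \tag{19}$$

To bound the left side, put $e_k=\max\{1-2P(x_n\ge t_k),0\}$. The function $\mathrm{kl}(p,p')$ increases in $p'\ge p$ and is at most $(p-p')^2/[p'(1-p')]$. Hence

$$\mathrm{kl}(p_k,p_k')\le\frac{(\mu+e_k)^2}{1-\mu^2}\le\frac{2(\mu^2+e_k^2)}{1-\mu^2}. \tag{20}$$

Let $\Phi(k)=\sum_{i\le k}e_i$. Since $0\le e_{k+1}-e_k\le2\mu^2$, the drift of Φ at an interior level is

$$p_ke_{k+1}-q_ke_k=p_k(e_{k+1}-e_k)-e_k^2\le2\mu^2-e_k^2.$$

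The same upper bound holds at level 0, where $e_0=0$, and at level K, where the drift is $-e_K$. Also $\Phi\ge0$, and $\Phi(X_0)=0$ because $\tau_1=0\le\theta$. Optional stopping gives

$$E\sum_{n<M}e_{X_n}^2\le2\mu^2EM.$$

Together with (19) and (20), this yields $(6+o(1))\mu^2EM\ge(2-o(1))\mu D$. Therefore

$$\liminf\ \Delta^{3/2}EM\ge\frac{\theta'-\theta-2\delta}{3\sqrt{f_{\max}}}.$$

Letting $\delta\to0$ and $\theta'\to U$ proves (7). ■

### E. Proof of Proposition 3

Here level k means the threshold $k\Delta$.

(a) An exact rule stops with positive conditional probability on some finite bit string, ending at some level k. Let the observation law have masses 0.4, 0.2 and 0.4, uniform on unit intervals centered at $-d$, d and $3d$. This law has $\theta=d$ and regular noise.

For large d, the upward probability is 0.6 at every level visited by the string. The probability of stopping at k is thus bounded below independently of d. But $m_j=1.5\,m_{j-1}$ from level k up to threshold $d-1/2$, so $\pi_k\to0$ as $d\to\infty$. This contradicts exactness.

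(b) We use the occupation identity for stopping times [14]. Suppose $EM<\infty$, and let $v_k$ be the mean number of steps taken from k before M. For $k\ge0$, the expected net number of upward crossings of edge k is

$$v_kp_k-v_{k+1}q_{k+1}=P(X_M>k)=\sum_{j>k}\pi_j\ge m_k.$$

All $m_k$ are positive, since the noise is symmetric and unbounded. Dividing by $m_k$ gives $v_k/\pi_k-v_{k+1}/\pi_{k+1}\ge1$ for every $k\ge0$. This is impossible for a sequence of finite nonnegative numbers. ■

## References

[1] P. Wang, H. Li, and J. Fang, "Distributed non-parametric estimation in a bandwidth-constrained sensor network," *Proc. Conference on Information Sciences and Systems*, 2008.

[2] H. Li and J. Fang, "Distributed adaptive quantization and estimation for wireless sensor networks," *IEEE Signal Processing Letters*, vol. 14, no. 10, pp. 669–672, 2007.

[3] W. J. Dixon and A. M. Mood, "A method for obtaining and analyzing sensitivity data," *Journal of the American Statistical Association*, vol. 43, 1948.

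[4] C. Derman, "Non-parametric up-and-down experimentation," *Annals of Mathematical Statistics*, vol. 28, 1957.

[5] Z. Wei, J. Li, L. Chen, and W. B. Wu, "Central limit theorems for stochastic gradient descent quantile estimators," arXiv:2503.02178.

[6] S. Asmussen, P. W. Glynn, and H. Thorisson, "Stationarity detection in the initial transient problem," *ACM Transactions on Modeling and Computer Simulation*, vol. 2, no. 2, pp. 130–157, 1992.

[7] L. Lovász and P. Winkler, "Exact mixing in an unknown Markov chain," *Electronic Journal of Combinatorics*, vol. 2, R15, 1995.

[8] J. G. Propp and D. B. Wilson, "How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph," *Journal of Algorithms*, vol. 27, pp. 170–217, 1998.

[9] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures and Algorithms*, vol. 9, pp. 223–252, 1996.

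[10] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, vol. 58, 1962.

[11] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, vol. 15, no. 1A, pp. 93–115, 2005.

[12] M. Huber, "Nearly optimal Bernoulli factories for linear functions," *Combinatorics, Probability and Computing*, vol. 25, 2016; arXiv:1308.1562.

[13] J. M. Flegal and R. Herbei, "Exact sampling for intractable probability distributions via a Bernoulli factory," *Electronic Journal of Statistics*, vol. 6, pp. 10–37, 2012.

[14] J. W. Pitman, "Occupation measures for Markov chains," *Advances in Applied Probability*, vol. 9, 1977.
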